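# How much is the class prior worth in active PU learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

In active learning from positive and unlabeled examples (active PU learning), a requested label is disclosed only if it is positive, and then only with probability $\omega$. We ask how many requests a learner can save by being told the class prior. Suppose that $k/\omega$ requests suffice for error $\varepsilon$ when the prior is given to within $\pm\varepsilon$. We show that, for every VC class and every continuous distribution, $\tilde O(k+k^{3/4}/\sqrt\varepsilon)/\omega$ requests then suffice for error $O(\varepsilon)$ without the prior. This bound is tight up to logarithmic factors, and attaining it can require a doubly exponential pool. For smaller pools, the tight bound is $k/(\omega\sqrt\varepsilon)$ when $\omega$ is unknown, and an intermediate expression when it is known.

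## 1 Introduction

In PU learning, some positive instances are labeled and all other instances are not. A recurring assumption in this area is that the learner knows the *class prior* $\pi$, the probability that a random instance is positive. A disease may have a published prevalence, for example, even though few patients have a confirmed diagnosis.

Mansouri, Zilles and Ben-David (2026) gave the first label complexity bounds for the active version of the problem. There the learner chooses instances from a pool, and an expert recognizes each positive one with probability $\omega$. For VC dimension $d$ and disagreement coefficient $\theta$, their bound is $\tilde O(\theta^2d/\omega)$ when $\pi$ is known. When $\pi$ is unknown, it grows by an additive term $\tilde O(\theta d/(\pi^2\omega))$.

This suggests that the prior is of little use. However, it compares two upper bounds, and either may be far from optimal on a given problem. Consider $\Theta(1/\sqrt\varepsilon)$ disjoint intervals of masses $4\varepsilon,8\varepsilon,12\varepsilon,\dots$, one of which is the target. Knowing $\pi$ to within $\varepsilon$ identifies the target at once. Without that knowledge, $\Omega(1/\sqrt\varepsilon)$ requests are needed.

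We therefore ask: *if a problem can be solved with $k/\omega$ requests when $\pi$ is given to within $\pm\eta$, how hard can the same problem be when $\pi$ is not given?* Trying every value of the prior takes about $k/(\eta\omega)$ requests. We show that, up to logarithmic factors, the worst-case answer is $(k+R)/\omega$, with $R$ as follows. Here $\bar d=\min\{d,k\}$.

| Setting | $R$ |
|---|---|
| I. Bounded pool, $\omega$ unknown | $R_1=(k\bar d/\eta)^{1/2}$ |
| II. Bounded pool, $\omega$ known | $R_2=$ the median of $R_1$, $R_3$ and $(1-\omega)^{1/3}(k/\eta)^{2/3}$ |
| III. Unlimited pool, $\omega$ known or unknown | $R_3=(k\sqrt{\bar d}/\eta)^{1/2}$ |

For example, let $\eta=\varepsilon$, $k=d=1/\varepsilon$ and $\omega=1/2$. Trying every prior costs $\varepsilon^{-2}$, while the three tight bounds are $\varepsilon^{-3/2}$, $\varepsilon^{-4/3}$ and $\varepsilon^{-5/4}$.

The upper bounds come from one black-box reduction, which loses a constant factor in the error and does not involve $\theta$. In Settings I and II it enlarges the pool only polynomially, whereas the lower bounds hold up to pools of size $\exp(2^{\Omega(d)})$. We work in the realizable case with a known continuous distribution. When $\omega$ is unknown, we also assume that $\pi$ exceeds a constant multiple of $\varepsilon$.

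### 1.1 Related Work

The closest work is Mansouri et al. (2026), discussed above. In passive PU learning, the prior is not needed in the realizable case (Liu et al., 2002), but it affects the achievable error in the agnostic case (Mansouri and Ben-David, 2025). Perini et al. (2020) study active estimation of the prior without finite label complexity bounds. Pool size is known to matter for other active learning questions (Diakonikolas et al., 2024; Sharma, 2026). We know of no earlier tight comparison of optimal label complexities with and without the prior, even for ordinary active learning ($\omega=1$).

Several of our tools are adapted from earlier work. Bounding packing numbers by counting query answers goes back to Kulkarni et al. (1993). Estimating an integral by approximating the integrand and then sampling the residual is classical (Bakhvalov, 1959). Repeating a noisy query on nearly identical instances is due to Kääriäinen (2006) and Hanneke and Yang (2015). Our selection step is a version of the Scheffé test (Devroye and Lugosi, 2001). Hiding the solution at a location that is hard to compute resembles the cheat sheets of Aaronson et al. (2016).

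## 2 Preliminaries

Let $\mathcal D$ be an atomless distribution on a domain $\mathcal X$. Let $\mathcal H$ be a class of measurable classifiers with VC dimension at most $d$, where $1\le d<\infty$. We identify a classifier with its set of positive points and write $\rho(f,g)=\mathcal D(f\triangle g)$. The target is $\ell\in\mathcal H$, the error of $f$ is $\rho(f,\ell)$, and $\pi=\mathcal D(\ell)$. Note that $|\mathcal D(f)-\pi|\le\rho(f,\ell)$.

A set of classifiers is *$r$-separated* if its pairwise distances exceed $r$. A maximal $r$-separated subset of $\mathcal H$ is an *$r$-cover*: every hypothesis is within distance $r$ of one of its members.

**Theorem 2.1** (Haussler, 1995). *For $r\in(0,1]$, every $r$-separated subset of $\mathcal H$ has at most $e(d+1)(2e/r)^d$ members.*

We also use the Chernoff and Hoeffding bounds, Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and the bound
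$$\mathrm{KL}\big(\mathrm{Ber}(u)\,\|\,\mathrm{Ber}(v)\big)\le\frac{(u-v)^2}{v(1-v)}.\tag{1}$$

## 3 Setup

The learner knows $\mathcal H$ and $\mathcal D$, and draws pool points independently from $\mathcal D$. Each pool point carries a hidden coin. The coin is tossed once and shows heads with probability $\omega\in(0,1]$, which we call the *rate*. A request for $x$ returns $y=1$ if $\ell(x)=1$ and the coin shows heads, and $y=0$ otherwise. We may assume that no point is requested twice. Points from a prescribed set $S$ are obtained by rejection sampling, at an expected $1/\mathcal D(S)$ draws each.

**Definition 3.1.** An algorithm is a *$(k,m,\varepsilon)$-learner at rate $\omega$* if the following holds for every $\ell\in\mathcal H$. With probability at least $9/10$, it halts after at most $k/\omega$ requests and $m/\omega$ draws, and returns a classifier of error at most $\varepsilon$. When $m=\infty$, an infinite pool is visible from the start.

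- It is *rate-free* if it is not given $\omega$ and has this guarantee at every rate.
- It is *$\eta$-hinted* if it receives a number $u$ and the guarantee is required only when $|u-\pi|\le\eta$. Otherwise it is *unhinted*.

Some tolerance $\eta$ is needed, since the exact value of $\pi$ names the target whenever all hypotheses have distinct masses. The choice $\eta=\varepsilon$ is natural, because learning itself reveals $\pi$ to this accuracy. Our results allow any $\eta$.

With $\bar d=\min\{d,k\}$, we use the notation
$$R_1=\sqrt{\frac{k\bar d}{\eta}},\qquad R_3=\sqrt{\frac{k\sqrt{\bar d}}{\eta}},\qquad R_0=(1-\omega)^{1/3}\Big(\frac k\eta\Big)^{2/3},$$
$$R_2=\min\big\{R_1,\max\{R_3,R_0\}\big\}.$$
Thus $R_3\le R_2\le R_1$. All constants in $O(\cdot)$ are absolute.

## 4 Analysis of the Reduction

In this section we turn an $\eta$-hinted $(k,m,\varepsilon)$-learner $\mathcal A$ into an unhinted learner. The analysis has three steps.

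(i) The existence of $\mathcal A$ forces $\mathcal H$ to have a cover of log-size $\tilde O(\bar d)$, however large $d$ is.

(ii) With $q/\omega$ random requests we can therefore find a classifier of error about $\bar d/q$. It confines $\pi$ to a short interval, which can be shortened further in Settings II and III.

(iii) We run $\mathcal A$ on the hints in this interval and select among its outputs.

Throughout, $k\ge1$, $\varepsilon,\eta\in(0,1/2]$, $L=\ln(k/(\varepsilon\eta))$ and $\delta=1/1000$. Let $U=\{0,\eta,2\eta,\dots\}\cap[0,1]$. Fix a maximal $2\varepsilon$-separated set $G\subseteq\mathcal H$ and put $\kappa=1+\ln|G|$.

Algorithm 1 is given a *scale* $w$, and Lemmas 4.2–4.4 assume $\omega/16\le w\le\omega$. If the rate is known, we take $w=\omega$. Otherwise Lemma 4.5 removes this assumption.

> **Algorithm 1: Learning without the hint**
>
> **Input:** a budget $q\ge k$ and a scale $w$. Every step uses fresh pool points.
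>
> 1. Request $n=\lceil q/w\rceil$ random points $x_i$, with responses $y_i$. Let $f\in G$ maximize $\Phi(g)=\sum_i g(x_i)(y_i-w/2)$.
> 2. If $\kappa/q\le\varepsilon$, return $f$.
> 3. Compute an estimate $\hat\pi$ and a radius $\alpha$ by Lemma 4.3.
> 4. For each $u\in U$ with $|u-\hat\pi|\le\alpha+\eta$, run $\mathcal A(u)$ three times. Abort any run that would exceed $k/w$ requests or $m/w$ draws. Let $V$ consist of $f$ and all the outputs.
> 5. While two members of $V$ are more than $128\varepsilon$ apart, delete one of them by the test in Lemma 4.4.
> 6. Return any remaining member of $V$.

**Lemma 4.1.** *We have $\kappa=O(\bar dL)$.*

*Proof.* Theorem 2.1 gives $\kappa=O(dL)$. It remains to show that $\kappa=O(k+L)$.

Fix $u\in U$, and let $G_u$ contain the members of $G$ whose mass is within $\eta$ of $u$. Run $\mathcal A(u)$ on a target in $G_u$. Call a request *live* if its coin shows heads. Among the first $\lfloor k/\omega\rfloor$ requests, the expected number of live ones is at most $k$. By Markov's inequality, with probability at least $0.8$ the run succeeds and makes at most $10k$ live requests.

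By averaging, we can fix the pool, the coins and the internal randomness so that this happens for at least $0.8|G_u|$ targets. The run is now a binary decision tree that branches only at live requests. This tree has at most $2^{10k}$ leaves of depth at most $10k$. The output at each leaf is within $\varepsilon$ of at most one member of $G_u$. Hence $|G_u|\le1.25\cdot2^{10k}$. The sets $G_u$ cover $G$, and $|U|\le2/\eta$. ∎

**Lemma 4.2.** *With probability at least $1-2\delta$, the classifier in Step 1 has error $O(\kappa/q+\varepsilon)$.*

*Proof.* Fix $g$, and let $\xi=(g(x)-\ell(x))(y-w/2)$ be one summand of $\Phi(g)-\Phi(\ell)$. If $x\in g\setminus\ell$, then $e^\xi=e^{-w/2}$. If $x\in\ell\setminus g$, then
$$\mathbb E[e^\xi\mid x]=e^{w/2}\big(1-\omega(1-1/e)\big)\le e^{-w/8}.$$
Elsewhere $\xi=0$. Since $1-e^{-w/8}\ge w/9$ for $w\le1$, we obtain
$$\mathbb E\,e^{\Phi(g)-\Phi(\ell)}\le e^{-nw\rho(g,\ell)/9}.$$
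By Markov's inequality and a union bound, with probability at least $1-\delta$,
$$\Phi(g)-\Phi(\ell)\le\ln(|G|/\delta)-nw\,\rho(g,\ell)/9\qquad\text{for all }g\in G.$$

Now let $g^*\in G$ be within $2\varepsilon$ of $\ell$. Then
$$\mathbb E|\Phi(g^*)-\Phi(\ell)|\le2\varepsilon n(\omega+w/2)\le33\varepsilon nw.$$
So, with probability at least $1-\delta$, we have $\Phi(f)\ge\Phi(g^*)\ge\Phi(\ell)-33\varepsilon nw/\delta$. Combining the two events and using $nw\ge q$ proves the lemma. ∎

**Lemma 4.3.** *Suppose we are given $f$ and $\beta$ with $\rho(f,\ell)\le\beta$. In each of the following cases, we can compute $\hat\pi$ such that $|\hat\pi-\pi|\le\alpha$ with probability at least $1-3\delta$.*

*(a) $\alpha=\beta$, using no requests.*

*(b) $\alpha=\sqrt{(\beta+1-\omega)/(\delta q)}$, using $\lceil q/\omega\rceil$ requests and draws, if $\omega$ is known.*

*(c) $\alpha=\sqrt{\beta/(\delta q)}$, using $O(q\ln(2q)/w)$ requests, if the pool is unlimited.*

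*Proof.* (a) Take $\hat\pi=\mathcal D(f)$.

(b) Request $n=\lceil q/\omega\rceil$ random points and set
$$\hat\pi=\mathcal D(f)+\frac1n\sum_{i=1}^n\Big(\frac{y_i}{\omega}-f(x_i)\Big).$$
Given $x_i$, the $i$th summand has mean $\ell(x_i)-f(x_i)$ and variance $\ell(x_i)(1-\omega)/\omega$. Thus $\hat\pi$ is unbiased, and its variance is at most
$$\frac{\beta+(1-\omega)/\omega}{n}\le\frac{\beta+1-\omega}{q}.$$
Apply Chebyshev's inequality.

(c) Draw $n=\lceil q\rceil$ points $x_i$. The quantity $\mathcal D(f)+\frac1n\sum_i(\ell(x_i)-f(x_i))$ has mean $\pi$ and variance at most $\beta/q$. It is therefore within $\alpha$ of $\pi$ with probability at least $1-\delta$. It remains to recover the labels $\ell(x_i)$.

Let $t=\lceil\ln(n/\delta)/w\rceil$, and let $G'$ be a finite cover of $\mathcal H$ of radius $\delta/(n(t+1))$. Partition $\mathcal X$ into finitely many parts according to the values of all members of $G'$. For each $i$, request $t$ fresh points from the part containing $x_i$. Declare $x_i$ positive if any of them returns $1$.

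Let $g'\in G'$ be nearest to $\ell$. Each of the $n(t+1)$ points involved has marginal distribution $\mathcal D$. So, with probability at least $1-\delta$, none of them lies in $g'\triangle\ell$. Since $g'$ is constant on each part, the $t$ points requested for $x_i$ then share its label. In that case, all declared labels are correct except with probability at most $n(1-\omega)^t\le\delta$. ∎

**Lemma 4.4.** *Let $N$ be the initial size of $V$. Step 5 can be carried out with $O(N\ln(2N)/w)$ requests, each from a set of mass at least $\varepsilon$, with the following guarantee. If some member of $V$ has error at most $\varepsilon$, then with probability at least $1-\delta$ every survivor has error at most $129\varepsilon$.*

*Proof.* Given two members more than $128\varepsilon$ apart, name them $g,g'$ so that $S=g\setminus g'$ has mass greater than $64\varepsilon$. Request $t=\lceil C\ln(2N)/w\rceil$ points from $S$, where $C$ is a large constant. Delete $g'$ if at least $tw/2$ of them return $1$, and delete $g$ otherwise.

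Fix a member $g^*$ of error at most $\varepsilon$. If $g=g^*$, each request returns $1$ with probability at least $63\omega/64\ge3w/4$. If $g'=g^*$, this probability is at most $\omega/64\le w/4$. By the Chernoff bound, a given test deletes $g^*$ with probability at most $\delta/N$. There are fewer than $N$ tests. If $g^*$ survives, all other survivors are within $128\varepsilon$ of it. ∎

**Lemma 4.5.** *Suppose a procedure $\mathcal B(w)$ always uses at most $q'/w$ requests and $m'/w$ draws, where $q'\ge1$. Suppose that, whenever $\omega/16\le w\le\omega$, it achieves error $\varepsilon'$ with probability at least $0.99$. If every hypothesis has mass at least $3\varepsilon'$, then there is a rate-free $(O(q'),O(m'+1/\varepsilon'),\varepsilon')$-learner.*

Appendix A proves this by a doubling argument. Some condition on the masses is unavoidable, since an empty target cannot be told apart from a sufficiently small rate.

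**Theorem 4.6.** *There is a constant $C_1$ such that the following holds. If $(\mathcal H,\mathcal D)$ has an $\eta$-hinted $(k,m,\varepsilon)$-learner $\mathcal A$, then it has an unhinted $(q',m',C_1\varepsilon)$-learner with*
$$q'=O\big(L^2(k+R)\big)$$
*in each of these settings.*

- *(I) Both learners are rate-free, $R=R_1$, and $m'=O(m/\eta+q'/\varepsilon)$.*
- *(II) Both learners work at a known rate $\omega$, $R=R_2$, and $m'=O(m/\eta+q'/\varepsilon)$.*
- *(III) Both learners are rate-free or both work at a known rate, $R=R_3$, and $m'=\infty$.*

*The rate-free statements assume that every hypothesis has mass at least $3C_1\varepsilon$.*

*Proof.* Run Algorithm 1 with $q=k+R$. If it stops in Step 2, Lemma 4.2 gives error $O(\varepsilon)$. Otherwise $\varepsilon<\kappa/q$, and Lemmas 4.1 and 4.2 allow us to apply Lemma 4.3 with $\beta=O(\bar dL/q)$.

In Setting I we use estimator (a), and in Setting III we use (c). In Setting II we use (a) if $R_2=R_1$. Otherwise $R_2=\max\{R_3,R_0\}$, and we use (b).

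**Claim 1.** *In every case, $k\alpha/\eta=O(Lq)$.*

*Proof of Claim 1.* Substituting $\beta$ into Lemma 4.3 gives
$$\frac{k\alpha}\eta=\begin{cases}O(LR_1^2/q)&\text{for (a)},\\ O\big(\sqrt L\,R_3^2/q+R_0^{3/2}/\sqrt q\big)&\text{for (b)},\\ O(\sqrt L\,R_3^2/q)&\text{for (c)}.\end{cases}$$
Whenever an estimator is used, $q$ is at least each $R_i$ that appears in its bound. This proves the claim.

**Claim 2.** *If $\omega/16\le w\le\omega$, the output has error $O(\varepsilon)$ with probability at least $1-7\delta$.*

*Proof of Claim 2.* We may assume that the algorithm passes Step 2. Lemmas 4.2 and 4.3 give $|\hat\pi-\pi|\le\alpha$ with probability at least $1-5\delta$. In that event, Step 4 tries a hint within $\eta$ of $\pi$. Since $w\le\omega$, the cutoffs do not interrupt a successful run. All three runs on this hint fail with probability at most $10^{-3}=\delta$. Lemma 4.4 now proves the claim.

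It remains to count requests and draws. By Claim 1, the number of runs in Step 4 is $O(1+\alpha/\eta)=O(Lq/k)$. It is also $O(1/\eta)$. Hence Step 4 uses $O(Lq/w)$ requests and $O(m/(\eta w))$ draws, and Step 5 uses $O(L^2q/w)$ requests. Steps 1 and 3 use $O(Lq/w)$ requests, because $q\le2k/\sqrt\eta$.

The expected number of draws in Step 5 is $O(L^2q/(\varepsilon w))$. We stop and return $f$ if the draws would exceed $1/\delta$ times this bound. The resource bounds then hold deterministically for every $w\le1$, and the failure probability for a valid scale is at most $8\delta<0.01$. For a known rate, take $w=\omega$. For the rate-free statements, apply Lemma 4.5. ∎

## 5 Analysis of the Hard Instances

We now show that all three bounds are tight, using one construction. The hypotheses fall into $J$ groups of slightly different masses.

(i) On one half of the domain, a hypothesis looks like a random set whose density depends on its group.

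(ii) On the other half, its name is written in one of $k$ boxes reserved for its group.

(iii) The hint reveals the group and leaves $k$ boxes to search. Without it, the learner must either measure the density or search among all $Jk$ boxes.

Let $c$ be a sufficiently small constant and $C_2$ a sufficiently large one. Let $\eta\in(0,1/2]$, and let $k,d$ be positive integers. Fix one of the three settings, together with a rate $\omega$ in Setting II, and let $R$ be the corresponding bound. We assume throughout that
$$\lambda:=\ln(k/\eta),\qquad k\ge d\ge C_2\lambda,\qquad q:=cR/\sqrt\lambda\ \ge k.\tag{2}$$
The restriction $d\le k$ loses nothing, because $R$ depends on $d$ only through $\min\{d,k\}$. If $q<k$, Theorem 4.6 already shows that the hint saves at most logarithmic factors.

Define
$$J=\Big\lceil\frac{2000q}{k}\Big\rceil,\quad \Delta=8\eta J,\quad p=\frac d{10^4q\lambda},\quad b=\Big\lfloor \frac d2\Big\rfloor,\quad M=\big\lceil\exp(2^{b/4})\big\rceil,$$
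and let $p_j=p+8\eta j$ for $0\le j\le J$. Since $\Delta=O(\eta q/k)$, we have
$$\frac\Delta p=O\Big(\frac{q^2\lambda}{R_1^2}\Big),\qquad\frac{q\Delta^2}p=O\Big(\frac{q^4\lambda}{R_3^4}\Big),\qquad\frac{q\Delta^2}{1-\omega}=O\Big(\frac{q^3}{R_0^3}\Big).\tag{3}$$
The last estimate is used only when $\omega<1$.

Because $R\le R_1$, the first quantity in (3) is $O(c^2)$. Thus $\eta\le\Delta\le p\le10^{-4}$. It follows that $p_j\in[p,2p]$, $\ln(1/p)\le\lambda$, $J\le1/\eta$, and $q\le Jk\le e^\lambda$.

**Lemma 5.1.** *There are sets $Z_{j,a}\subseteq[M]$, for $j\in[J]$ and $a\in\{0,1\}^b$, with two properties.*

*(a) For all $j$ and $a$, we have $\big||Z_{j,a}|/M-p_j\big|\le\eta$.*

*(b) For all $j$ and all $T\subseteq S\subseteq[M]$ with $|S|\le200q$ and $|T|\le400pq$, a uniformly random $a$ satisfies*
$$\Pr_a[Z_{j,a}\cap S=T]\ge0.9\,p_j^{|T|}(1-p_j)^{|S\setminus T|}.$$

*Proof.* Put each element of $[M]$ into each $Z_{j,a}$ independently with probability $p_j$. By Hoeffding's inequality, (a) fails with probability at most $2J2^be^{-2M\eta^2}$. This is less than $1/2$ when $C_2$ is large.

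For a triple $(j,S,T)$ as in (b),
$$p_j^{|T|}(1-p_j)^{|S\setminus T|}\ge e^{-400pq\lambda-800pq}\ge e^{-0.12d}\ge2^{-b/2}.$$
The $2^b$ sets $Z_{j,a}$ are independent. By the Chernoff bound, this triple violates (b) with probability at most $\exp(-2^{b/2}/200)$.

There are at most $J(2M+1)^{200q}$ triples. The logarithm of this number is $O(e^\lambda2^{b/4})$, which is below $2^{b/2}/400$ when $C_2$ is large. So (b) also fails with probability less than $1/2$. ∎

**Theorem 5.2.** *Assume (2), and let $m=\exp(2^{d/16})$. Let $\mathcal D$ be uniform on $[0,1]$. There is a class $\mathcal H$ of VC dimension at most $d$, with all masses at least $1/4$, that has a rate-free $\eta$-hinted $(60k,\,60k^3/\eta,\,0)$-learner. Depending on the chosen setting, it has:*

- *(I) no rate-free unhinted $(q,m,\eta)$-learner;*
- *(II) no unhinted $(q,m,\eta)$-learner at the known rate $\omega$;*
- *(III) no unhinted $(q,\infty,\eta)$-learner at any known rate.*

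*Proof.* **The class.** Split the left half of $[0,1]$ into $M$ equal *cells*. Split the right half into $Jk$ equal *boxes* $B_{j,r}$, where $j\in[J]$ and $r\in[k]$. Split each box into $b$ pairs of equal intervals. The hypothesis $h_{j,a,r}$ is positive exactly on:

- the cells whose indices are not in $Z_{j,a}$;
- one interval from each pair in $B_{j,r}$, where the bit $a_i$ selects the interval in pair $i$.

There are at most $Jk2^b\le e^\lambda2^{d/2}\le2^d$ hypotheses, so the VC dimension is at most $d$. By Lemma 5.1(a), the mass of $h_{j,a,r}$ is at least $1/4$ and lies within $\eta/2$ of
$$\mu_j=\frac{1-p_j}2+\frac1{4Jk}.$$
The numbers $\mu_j$ are $4\eta$ apart. Hence any number within $\eta$ of $\pi$ determines $j$.

**The hinted learner.** Read $j$ from the hint. Request points from $\bigcup_rB_{j,r}$ until one returns $1$, which reveals $r$. Then, for each pair in $B_{j,r}$, request points from that pair until one returns $1$. This reveals $a$.

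The expected number of requests is $(2k+2b)/\omega\le3k/\omega$. Every sampled set has mass at least $1/(2Jkb)\ge\eta/k^2$, so the expected number of draws is at most $3k^3/(\eta\omega)$. Applying Markov's inequality to both counts gives the stated guarantee.

**The lower bound.** Suppose that an unhinted learner of the excluded kind exists. In Settings II and III, let $\omega$ be its rate and put $\omega_j=\omega$. In Setting I, put $\omega=1/2$ and $\omega_j=\omega/(1-p_j)$. In all cases $\omega\le\omega_j\le2\omega$.

Cut the learner off after $q/\omega$ requests and, in Settings I and II, after $m/\omega$ draws. If it is cut off, let its output be arbitrary. Let $\hat\jmath\in[J]$ index the $\mu_j$ nearest to the mass of its output. For the target $h_{j,a,r}$ at rate $\omega_j$, we then have $\Pr[\hat\jmath\ne j]\le0.1$.

We run this learner in three experiments, each at rate $\omega_j$.

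- In $P_{j,r}$, the target is $h_{j,a,r}$ with $a$ uniformly random.
- In $P_j$, the left half is labeled as in $P_{j,r}$ and the right half is negative.
- In $Q_j$, each cell is independently negative with probability $p_j$ and the right half is negative. Here we also allow $j=0$.

Let $F_{j,r}$ be the event that $\hat\jmath\neq j$ and at most $1/(100\omega)$ requests fall in $B_{j,r}$.

**Claim 1.** $P_{j,r}(F_{j,r})\ge P_j(F_{j,r})-0.02$.

*Proof of Claim 1.* Use the same $a$, pool, coins and internal randomness in both experiments. The runs agree unless a requested point of $B_{j,r}$ has a coin showing heads. Under $P_j$, the probability that this happens among the first $\lfloor1/(100\omega)\rfloor$ requests in that box is at most $\omega_j/(100\omega)\le0.02$.

**Claim 2.** $P_j(F_{j,r})\ge0.9\,(Q_j(F_{j,r})-0.02)$.

*Proof of Claim 2.* The pool, coins and internal randomness have the same law in both experiments. Once they are fixed, the run is a decision tree over the cell labels. The tree reads a cell when the learner first requests a point in it whose coin shows heads.

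Each leaf has a set $S$ of cells read and a subset $T$ of cells found negative. The leaf is reached exactly when the set $Z$ of negative cells satisfies $Z\cap S=T$. Under $Q_j$, this has probability $p_j^{|T|}(1-p_j)^{|S\setminus T|}$.

Averaging over all randomness in $Q_j$, we have $\mathbb E|S|\le\omega_jq/\omega\le2q$ and $\mathbb E|T|=p_j\mathbb E|S|\le4pq$. By Markov's inequality, the leaves with $|S|>200q$ or $|T|>400pq$ have total probability at most $0.02$. By Lemma 5.1(b), every other leaf is at least $0.9$ times as likely under $P_j$ as under $Q_j$. This proves the claim.

**Claim 3.** $|Q_j(F_{j,r})-Q_0(F_{j,r})|\le0.1$.

*Proof of Claim 3.* The event depends only on the learner's view, which consists of the pool, its internal randomness and the responses. We bound the total variation distance between the two views.

In Setting III, apply the chain rule and (1) to the decision tree from Claim 2. The divergence between the views is at most
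$$\mathbb E_{Q_j}|S|\cdot\frac{\Delta^2}{p(1-p)}=O(q\Delta^2/p).$$
By (3), this is $O(c^4)$, and Pinsker's inequality gives the claim.

In Settings I and II, draw all $\lfloor m/\omega\rfloor$ pool points in advance. Define $Q_j'$ like $Q_j$, except that each *pool point* in the left half is independently negative with probability $p_j$. The two experiments can be coupled to give identical responses unless two pool points with heads lie in the same cell. That event has probability at most
$$\frac12\Big(\frac m\omega\Big)^2\frac{\omega_j^2}{4M}\le\frac{m^2}M\le0.01.$$
The same bound holds for $j=0$, so it suffices to show that the views under $Q_j'$ and $Q_0'$ are within distance $0.08$.

Under $Q_j'$, requests in the left half return independent $\mathrm{Ber}(\omega_j(1-p_j))$ responses, and all others return $0$. In Setting I this parameter equals $\omega$ for every $j$, so the views have the same law. In Setting II, the chain rule and (1) bound their divergence by
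$$\frac q\omega\cdot\frac{\omega^2\Delta^2}{\omega(1-p)(1-\omega+\omega p)}\le\frac{2q\Delta^2}{\max\{p,1-\omega\}}.$$
Since $R_2\le\max\{R_3,R_0\}$, the estimates in (3) show that this is $O(c^3)$. Pinsker's inequality completes the proof of the claim.

Finally, consider $Q_0$. In any run, at most $100q$ boxes receive more than $1/(100\omega)$ requests, and $\hat\jmath$ equals only one index. Therefore
$$\frac1{Jk}\sum_{j,r}Q_0(F_{j,r})\ge1-\frac1J-\frac{100q}{Jk}\ge0.9.$$
Choose $(j,r)$ with $Q_0(F_{j,r})\ge0.9$. The three claims give
$$P_{j,r}[\hat\jmath\ne j]\ge0.9\,(0.9-0.1-0.02)-0.02>0.6.$$
This contradicts the bound $0.1$ above. ∎

**Remark 5.3.** The hinted learner has error zero, so we may apply Theorem 4.6 to it with $\varepsilon=\eta/C_1$. The two theorems then concern the same error $\eta$ and match up to powers of $\ln(k/\eta)$. In particular, when $R_3\ge k$, the class built for Setting I becomes easier by a factor $\tilde\Omega(d^{1/4})$ with an unlimited pool, although no pool of size up to $\exp(2^{d/16})$ gives this improvement.

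The proof uses only the mass of the output. The lower bounds therefore hold already for estimating $\pi$ to within $\eta$.

## 6 Conclusion and Open Problems

We have determined, up to logarithmic factors, how much an active PU learner can gain from the class prior. Suppose that the prior is given to the accuracy of learning, that $k/\omega$ requests then suffice, and that the VC dimension is finite but unrestricted. Without the prior, the worst-case number of requests is
$$\tilde\Theta\Big(\frac{k+k^{3/4}\varepsilon^{-1/2}}\omega\Big)$$
with an unlimited pool, and
$$\tilde\Theta\Big(\frac{k\,\varepsilon^{-1/2}}\omega\Big)$$
with a bounded pool and an unknown rate. In the first case, the prior loses its value once $k\ge\varepsilon^{-2}$. In the second, it can still save a factor of about $\varepsilon^{-1/2}$ in that range.

One open problem is to find the exact logarithmic factors and to remove the constant loss in accuracy. A second concerns computation: Algorithm 1 searches a cover of $\mathcal H$, so it need not be efficient even when the hinted learner is. A third is to identify natural geometric classes on which the prior gives savings as large as those in Theorem 5.2.

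## A Proof of Lemma 4.5

Let $t=200$. For $w=1,1/2,1/4,\dots$, run $\mathcal B(w)$ to obtain a classifier $f$. If $\mathcal D(f)\ge2\varepsilon'$, request $t/w$ fresh points from $f$. Stop and return $f$ if at least $2t$ of them return $1$. In all other cases, continue to the next $w$.

First consider a round with $w>\omega$. The number of positive responses has mean and variance at most $t\omega/w<t$. By Chebyshev's inequality, the algorithm stops in this round with probability at most $\omega/(wt)$. Summed over all such rounds, this is at most $2/t=0.01$.

Exactly four values of $w$ lie in $(\omega/16,\omega]$. With probability at least $0.96$, none of the corresponding runs returns a classifier of error greater than $\varepsilon'$.

The last of these values satisfies $w\le\omega/8$. If its classifier $f$ has error at most $\varepsilon'$, then $\mathcal D(f)\ge\pi-\varepsilon'\ge2\varepsilon'$, and at least half of $f$ is positive. The number of positive responses then has mean $\mu\ge4t$ and variance at most $\mu$. It falls below $2t$ with probability at most $4/\mu\le0.005$.

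Up to and including this round, the values $1/w$ sum to at most $32/\omega$. Hence the algorithm makes at most $32(q'+t)/\omega$ requests, and the calls to $\mathcal B$ make at most $32m'/\omega$ draws. The tests make at most $16t/(\varepsilon'\omega)$ draws in expectation, and exceed $100$ times this number with probability at most $0.01$. The total failure probability is at most $0.01+0.04+0.005+0.01<0.1$. ∎
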